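# The Exact Steady-State Regret of Autoregressive and Brownian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a restless bandit with $K$ arms whose mean rewards follow independent autoregressive processes or reflected random walks. A pull reveals the state of the pulled arm, and regret is measured against the best arm of each round. At volatility $\sigma$, the known bounds on the per-round regret are $\Omega(K\sigma^2)$ and $\tilde O(K^3\sigma^2)$ for autoregressive arms, and they differ by logarithmic factors for Brownian arms. We close both gaps. For fixed $K$ and $\sigma\to0$, the optimal regret has leading term $2\log^2(1/\sigma)\sum_k\rho_k\sigma_k^2$. Here $\sigma_k$ is the volatility of arm $k$, and $\rho_k$ is the density of a tie between arm $k$ and the best other arm. A simple index policy comes arbitrarily close to this constant and has regret $\tilde O(K\sigma^2)$ for every $K$. We also prove that the linear dependence on $K$ is necessary.

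## I. INTRODUCTION

In a restless bandit, every arm keeps changing whether or not it is pulled [1]. Click-through rates and product demand are typical examples. What the agent knows about an arm goes stale, so it must explore forever, and it loses a fixed amount per round against an oracle that always pulls the best arm. Optimal policies are intractable in general [2]. For two basic models, Brownian arms [3] and autoregressive arms [4], even the order of the optimal loss has remained open.

In this paper, we determine this loss for both models when a pull reveals the state of the arm. The answer takes the same form as the Lai–Robbins theorem for stationary bandits [5]: a lower bound for all policies with an explicit constant, and an upper confidence bound (UCB) rule that matches it.

**Related Work.** Slivkins and Upfal [3] introduced Brownian restless bandits. In their *state-informed* case, which is the one studied here, they prove a lower bound $\Omega(K\sigma^2)$. They match it up to logarithmic factors when $K$ is not too large.

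Chen, Golrezaei and Bouneffouf [4] study truncated AR(1) arms with coefficient $\alpha$. Their algorithm AR2 has regret $\tilde O(K^3\sigma^2)$ provided that $K=O(1/(1-\alpha))$, and their lower bound is of order $K\sigma^2$ for $\alpha$ near one. On the basis of experiments, they suggest that the cubic factor and the restriction on $K$ are artifacts of the analysis. We remove both, using a different algorithm.

Three ideas in our proofs appear in [3], [4]: confidence widths that grow with the time since the last pull, spreading the cost of a pull over the rounds between pulls, and locating the regret at near ties. Our analysis of the stationary law uses Stein's method in the manner of [6]. Index heuristics for Gaussian autoregressive arms are studied in [7]. Noisy observation of the state [3], [8], [9] and adversarial drift [10], [11] are different problems with different rates.

**Main Contributions.**

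1. We give a UCB policy whose regret is $O(K\sigma^2\log^2(K/\sigma))$ for every $K$, with arm-dependent volatilities and autoregressive coefficients.
2. We improve the lower bounds of [3], [4] by a factor $\log^2(1/\sigma)$, and show that linear growth in $K$ is necessary with or without truncation.
3. We show that the leading constants of our upper and lower bounds agree, and evaluate them in closed form for Brownian and Gaussian arms.

**Notations:** We write $\mathbf 1\{E\}$ for the indicator of $E$, $x_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. The positive constants $c,C$ may change from line to line.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $K\ge2$ independent arms. The mean reward, or *state*, of arm $k$ is a stationary Markov chain on $\mathcal X=[-B,B]$, given by
$$X_k(t+1)=\Pi\big(\alpha_kX_k(t)+\sigma_k\xi_k(t)\big),\qquad t\in\mathbb Z. \tag{1}$$
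Here $\alpha_k\in(0,1]$ and $\sigma_k>0$. The map $\Pi:\mathbb R\to\mathcal X$ is 1-Lipschitz and fixes every point of $\mathcal X$, as clipping and reflection do. We allow $B=\infty$ when all $\alpha_k<1$. Let
$$\sigma=\max_k\sigma_k,\qquad L=\log(e/\sigma).$$

**Assumption 1.** The innovations $\xi_k(t)$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb Ee^{a\xi}\le e^{a^2/2}$ for all real $a$.

Gaussian steps and $\pm1$ steps both qualify.

**Assumption 2.** $B\ge1$, $1-\alpha_k\le\sigma_k^2$ for all $k$, and $\sigma\le1$.

The first two conditions only fix the unit of reward. They hold after dividing all rewards by $\lambda=\min\{B,\min_k\sigma_k/\sqrt{1-\alpha_k}\}$. The third says that a typical step is no larger than this unit.

In round $t\ge1$ the agent pulls an arm $I_t$, chosen from its past observations and an independent random seed. It then observes $X_{I_t}(t+\ell)$, where $\ell\in\{0,1\}$ is fixed and known. Our lower bounds hold even if the pull reveals all states and innovations of that arm up to $X_{I_t}(t+1)$. The steady-state regret of a policy is
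$$R=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\Big(\max_kX_k(t)-X_{I_t}(t)\Big),$$
and $R^*$ is its infimum over all policies.

The model of [3] has $\alpha_k=1$, reflection and $\ell=0$. The model of [4] has Gaussian innovations, clipping and $\ell=1$, because its realized reward determines the next state. Our $\sigma$ is $\alpha$ times the noise level of [4].

Define the best competitor of arm $k$, and the gap to it, by
$$M_k(t)=\max_{j\ne k}X_j(t),\qquad G_k(t)=M_k(t)-X_k(t).$$
Let $\theta_k=2(1-\alpha_k)/\sigma_k^2\in[0,2]$. Let $p_k$ be the probability density on $\mathcal X$ proportional to $e^{-\theta_kx^2/2}$, extended by zero outside $\mathcal X$. Lemma 2 shows that it approximates the law of $X_k(t)$. Since $B\ge1$ and $p_k$ is symmetric and unimodal,
$$p_k(x)\le\min\{1,1/(2|x|)\},\qquad |p_k'(x)|=\theta_k|x|p_k(x)\le1\quad\text{inside }\mathcal X. \tag{2}$$
The *tie density* of arm $k$ is $\rho_k=\mathbb E\,p_k(M_k(t))\le1$.

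## III. ALGORITHM AND REGRET ANALYSIS

### A. Age-UCB

The policy follows the optimism principle of UCB [12], with a bonus that depends on the age of the last observation. Suppose that arm $k$ was last pulled $n_k\ge1$ rounds before round $t$. For a parameter $\beta>2$, its prediction and bonus are
$$m_k(t)=\alpha_k^{\,n_k-\ell}X_k(t-n_k+\ell),\qquad b_k(n)=\sigma_k\sqrt{\beta n\log n}. \tag{3}$$

> **Algorithm 1: Age-UCB**
>
> **Require:** $\beta>2$, and $(\alpha_k,\sigma_k)$ for $k\in[K]$.
>
> 1. In rounds $1,\dots,K$, pull each arm once.
> 2. In each round $t>K$, pull $I_t\in\arg\max_k\{m_k(t)+b_k(n_k)\}$.
> 3. After each pull, store the observed state and the time.

The policy does not use $B$ or a horizon, and it is unchanged by a change of unit.

**Theorem 1.** *For $2<\beta<\beta'$ there is a constant $C=C(\beta,\beta')$ such that, for every $K\ge2$, Age-UCB satisfies*
$$R\le\beta'L^2\sum_{k=1}^K\rho_k\sigma_k^2+CK\sigma^2\Big(L^{3/2}\sqrt{\log2K}+\log2K\Big). \tag{4}$$
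*In particular, $R\le CK\sigma^2\log^2(eK/\sigma)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** AR2 forces exploitation in every other round to guard against over-exploration [4]. Theorem 1 shows that no such mechanism is needed with the bonus (3).

### B. Lower Bounds

The following informal calculation explains the constant. Suppose that an arm trails by $g\gg\sigma$ and is checked every $n$ rounds. The checks cost $g/n$ per round. Between checks, the arm overtakes the leader unseen with probability about $e^{-g^2/(2\sigma_k^2n)}$. Balancing these two losses gives a cost of about $4\sigma_k^2\log(g/\sigma)/g$ per round. Integrating over $g\in[\sigma,1]$ with density $\rho_k$ gives $2\rho_k\sigma_k^2L^2$. The next theorem proves that no policy does better.

**Theorem 2.** *For every $\varepsilon>0$ there is $\sigma_0>0$, depending only on $\varepsilon$ and the law of $\xi$, such that for $\sigma\le\sigma_0$ and $2\le K\le1/\sigma$,*
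$$R^*\ge2\log^2\Big(\frac1{K\sigma}\Big)\sum_{k=1}^K\rho_k\sigma_k^2-\varepsilon K\sigma^2L^2. \tag{5}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix the law of $\xi$. If $\sigma\to0$ and $\log K=o(L)$, then*
$$R^*=2L^2\sum_{k=1}^K\rho_k\sigma_k^2+o(K\sigma^2L^2).$$

*Proof.* Combine (4) and (5), with $\beta'$ arbitrarily close to $2$ and $\varepsilon$ arbitrarily small. ∎

Without truncation, $\sum_k\rho_k$ grows slowly with $K$. The linear factor in Theorem 1 is still needed, because arms far below the leader must also be checked.

**Theorem 3.** *Let the arms be identical and Gaussian, with $B=\infty$ and stationary standard deviation $s$. There are absolute constants $c,C$ such that, if $C\log\frac e{1-\alpha}\le K\le\frac1{1-\alpha}$, then*
$$R^*\ge c\,sK(1-\alpha)/\log K.$$

*Proof.* See Appendix D. ∎

## IV. EXAMPLES

**Brownian arms.** Here $p_k$ is uniform. For fixed $K$ and states in $[0,1]$, rescaling Corollary 1 gives
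$$R^*=(2+o(1))\log^2(1/\sigma)\sum_k\sigma_k^2 .$$
For equal volatilities this holds whenever $K=\sigma^{-o(1)}$.

**Truncated autoregressive arms.** Take $B=1$, $\sigma_k=\sigma$ and $1-\alpha_k\le\sigma^2$, which includes Brownian arms. Then $\rho_k\ge1/(2e)$. For every fixed $\delta>0$ and all small $\sigma$, Theorems 1 and 2 give
$$R^*=\Theta\big(K\sigma^2\log^2(1/\sigma)\big)\qquad\text{for }2\le K\le\sigma^{-1+\delta}.$$
This growth cannot continue much beyond $K=1/\sigma$. By Lemma 2(c), the best of $\lceil1/\sigma\rceil$ arms has expected state $1-O(\sigma)$. Running Age-UCB on only that many arms therefore has regret $O(\sigma L^2)$.

**Gaussian autoregressive arms.** Take identical arms with $B=\infty$. Let $\mu_K$ be the expected maximum of $K$ independent standard normals. If $M$ is the maximum of $K-1$ of them and $\zeta$ is the remaining one, then $\mu_K=K\,\mathbb E[\zeta\mathbf 1\{\zeta>M\}]=K\,\mathbb E\Phi'(M)$. Hence $\sum_k\rho_k\sim\mu_K/s$ as $\alpha\to1$, and for fixed $K$,
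$$R^*=(1+o(1))\,s\,\mu_K\,(1-\alpha)\log^2\frac1{1-\alpha}.$$
In the range of Theorem 3, $R^*$ is of order $sK(1-\alpha)$ up to logarithmic factors.

## V. CONCLUSIONS

We determined the leading term of the optimal steady-state regret for autoregressive and Brownian bandits whose pulls reveal the state. We also showed that a plain UCB rule has the optimal polynomial dependence on the number of arms. For bounded states and polynomially many arms, our bounds identify the order but not the constant. Higher-order autoregressions and correlated arms are further open directions.

## APPENDIX

For an arm $k$ and a base time $t_0$, write
$$D_k(u)=X_k(t_0+u)-\alpha_k^uX_k(t_0).$$
Let $\mathcal G_k(t_0)$ be the $\sigma$-field generated by the history of arm $k$ up to $X_k(t_0)$, the entire trajectories and innovations of all other arms, and the agent's seed. The innovations $\xi_k(t)$, $t\ge t_0$, are independent of it.

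### A. Auxiliary Lemmas

In the proofs of Lemmas 1 and 2 we drop the index $k$, so $\sigma$ there means $\sigma_k$.

**Lemma 1.** *For $y\ge0$ and $N\ge1$:*

(a) $\mathbb P\big(\max_{u\le N}|D_k(u)|\ge y\mid\mathcal G_k(t_0)\big)\le2e^{-y^2/(2\sigma_k^2N)}$.

(b) *If $\alpha_k<1$, then* $\mathbb P(|X_k(t)|\ge y)\le2e^{-y^2(1-\alpha_k^2)/(2\sigma_k^2)}$.

*Proof.* The point $\alpha^{u+1}X(t_0)$ is fixed by $\Pi$, so $|D(u+1)|\le|\alpha D(u)+\sigma\xi|$. By Assumption 1, $\cosh(aD(u))e^{-a^2\sigma^2u/2}$ is a supermartingale. The maximal inequality with $a=y/(\sigma^2N)$ gives (a).

In the same way, stationarity gives $\mathbb E\cosh(aX)\le e^{a^2\sigma^2/2}\,\mathbb E\cosh(a\alpha X)$. These expectations are finite, since $X$ is either bounded or distributed as $\sum_i\alpha^i\sigma\xi_i$. Iterating and applying Markov's inequality gives (b). ∎

**Lemma 2.** *Let $F_k$ be the distribution function of $p_k$. For an absolute constant $C$:*

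(a) $(1-\alpha_k)\mathbb E|X_k|\le\sigma_k^2$.

(b) $\mathbb P(X_k\in J)\le C(|J|+\sigma_k)$ *for every interval $J$.*

(c) $\sup_z|\mathbb P(X_k\le z)-F_k(z)|\le C\sigma_k$. *Consequently $|\mathbb Ef(X_k)-\int fp_k|\le C\sigma_k\,\mathrm{TV}(f)$ for every $f$ of finite total variation $\mathrm{TV}(f)$.*

*Proof.* Let $Y=\alpha X+\sigma\xi$, $X'=\Pi(Y)$ and $U=(|Y|-B)_+$. Then $X'$ has the law of $X$, $|Y-X'|\le2U$ and $Y^2-X'^2\ge2U$. Comparing second moments gives
$$(1-\alpha^2)\mathbb EX^2+2\,\mathbb EU\le\sigma^2.$$
Together with $1-\alpha\le\sigma^2$, this proves (a).

For every $z$, it follows that
$$\mathbb E|X+\sigma\xi-z|\le\mathbb E|X'-z|+2\,\mathbb EU+(1-\alpha)\mathbb E|X|\le\mathbb E|X-z|+2\sigma^2.$$
Assumption 1 bounds $\mathbb E\xi^4$, so Hölder's inequality gives $\mathbb E|\xi|\ge c_0$ for an absolute $c_0>0$. The quantity $\mathbb E|x+\sigma\xi-z|-|x-z|$ is nonnegative for all $x$, and is at least $c_0\sigma/2$ when $|x-z|\le c_0\sigma/4$. Thus $\mathbb P(|X-z|\le c_0\sigma/4)\le4\sigma/c_0$. Covering $J$ by such intervals proves (b).

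For (c), it suffices to take $z\in(-B,B)$. Define $\psi$ by
$$\psi'(x)=\frac{F(\min\{x,z\})-F(x)F(z)}{p(x)}\ \text{ on }\mathcal X,\qquad\psi'=0\ \text{ elsewhere}.$$
Then $\psi'$ is continuous, and a version of its derivative is
$$\psi''(x)=\big(\mathbf 1\{x\le z\}-F(z)\big)\mathbf 1\{x\in\mathcal X\}+\theta x\psi'(x). \tag{6}$$
On $\mathcal X$ we have $0\le\psi'(x)\le\int_{|x|}^Be^{-\theta(y^2-x^2)/2}dy$. This gives $\theta|x|\psi'\le1$, $\theta\psi'\le2$ and $|\psi''|\le2$. The last term of (6) therefore has derivative at most $2+2\theta|x|$ in absolute value.

Put $d=Y-X=\sigma\xi-\sigma^2\theta X/2$. Taylor's formula gives $\psi(Y)-\psi(X)=d\,\psi'(X)+d^2\psi''(X)/2+r$, where
$$|r|\le Cd^2\Big(\mathbf 1\{\operatorname{dist}(X,\{z,\pm B\})\le|d|\}+|d|(1+\theta|X|+|d|)\Big).$$
By Lemma 1(b), every fixed moment of $\theta X$ is bounded by an absolute constant. The second term in the bracket thus contributes $O(\sigma^3)$ to $\mathbb E|r|$. For the indicator term there are two cases.

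- If $\sigma\theta|X|\le2$, then $|d|\le\sigma(|\xi|+1)$. Applying (b) conditionally on $\xi$ gives a contribution $O(\sigma^3)$.
- The event $\sigma\theta|X|>2$ contributes at most $C\,\mathbb E[d^2\sigma\theta|X|]=O(\sigma^3)$.

Since $\psi'(\pm B)=0$, we also have $|\psi(X')-\psi(Y)|\le U^2\le\sigma^2\xi^2\mathbf 1\{B-|X|\le\sigma|\xi|\}$. This has mean $O(\sigma^3)$ by (b). Altogether,
$$0=\mathbb E[\psi(X')-\psi(X)]=\tfrac{\sigma^2}2\,\mathbb E[\psi''(X)-\theta X\psi'(X)]+O(\sigma^3).$$
By (6), the last expectation equals $\mathbb P(X\le z)-F(z)$. The statement about $f$ follows by integration by parts. ∎

Fix $k$, $t_0$ and a window length $N\ge1$, and define
$$w=\sigma\sqrt{N\log2K},\qquad S=\max_{u\le N}|M_k(t_0+u)-M_k(t_0)|+(1-\alpha_k^N)|X_k(t_0)|.$$
The variable $S$ is $\mathcal G_k(t_0)$-measurable, and
$$|G_k(t_0+u)-G_k(t_0)|\le S+|D_k(u)|\qquad(u\le N). \tag{7}$$

**Lemma 3.** *Suppose that $V\ge0$ satisfies $\mathbb P(V\ge x\mid\mathcal G_k(t_0))\le4e^{-x^2/(2v^2)}$ for all $x\ge0$, where $v\le4w$. For $a\in\mathbb R$, $y\ge0$ and $\kappa\ge1$, let*
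$$E=\{V\ge y,\ |G_k(t_0)-a|\le S+\kappa V\}.$$
*Then*
$$\mathbb P(E)\le C\kappa(y+w)e^{-y^2/(2v^2)},\qquad\mathbb E[V\mathbf 1\{E\}]\le C\kappa(y+w)^2e^{-y^2/(2v^2)}.$$

*Proof.* Write $S=S_1+S_2$ for the two terms of $S$. The first is independent of arm $k$, and
$$S_1\le\max_{j\ne k}\Big(\max_{u\le N}|D_j(u)|+(1-\alpha_j^N)|X_j(t_0)|\Big).$$
Since $(1-\alpha_j^N)^2\le N(1-\alpha_j^2)$, Lemma 1 and a union bound give $\mathbb ES_1\le Cw$. Lemma 2(a) and Markov's inequality give $\mathbb P(S_2>\sigma\sqrt N)\le\sigma\sqrt N\le w$. Conditioning on the other arms and applying Lemma 2(b), we obtain
$$\mathbb P(|G_k(t_0)-a|\le S+x)\le C(x+w)\qquad(x\ge0).$$
For each integer $i\ge0$, the part of $E$ on which $y+iv\le V<y+(i+1)v$ therefore has probability at most
$$C\kappa\big(y+(i+1)v+w\big)e^{-y^2/(2v^2)-i^2/2}.$$
Summing over $i$, with and without the weight $y+(i+1)v$, proves both bounds. ∎

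### B. Proof of Theorem 1

Choose $\eta\in(0,1/2)$ such that $\beta(1-\eta)>2(1+\sqrt\eta)^2$ and $\beta(1+\eta)^4\le\beta'$. Constants may depend on $\beta$ and $\eta$. The first $K$ rounds do not affect $R$.

Consider a round $t>K$ with regret $\Delta>0$. Let $k=I_t$ and let $j$ be a best arm, so that $G_k(t)=\Delta$ and $|G_j(t)|\le\Delta$. Put $Z_i=X_i(t)-m_i(t)$. The index of $k$ is at least that of $j$, so
$$\Delta\le b_k(n_k)-Z_k+\big(Z_j-b_j(n_j)\big).$$
If $\Delta>(1+\eta)b_k(n_k)$, then $\Delta-b_k(n_k)\ge\eta\Delta/2$. Hence at least one of the following holds:
$$Z_j\ge b_j(n_j)+\eta\Delta/4, \tag{8}$$
$$|Z_k|\ge\eta\Delta/4\ \text{ and }\ \Delta\ge b_k(n_k), \tag{9}$$
$$\Delta\le(1+\eta)b_k(n_k). \tag{10}$$
We bound the cost per round and per arm in each case.

*Case (8).* There is an $N$ of the form $\lfloor(1-\eta)^{-r}\rfloor$, with $r\ge0$ an integer, such that $(1-\eta)N\le n_j\le N$. With base time $t-N$,
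$$Z_j=D_j(N)-\alpha_j^{n_j-\ell}D_j(N-n_j+\ell)\le V:=|D_j(N)|+\max_{u\le\eta N+1}|D_j(u)|.$$
By Lemma 1(a), $V$ satisfies the hypothesis of Lemma 3 with $v=\sigma_j(\sqrt N+\sqrt{\eta N+1})$. Conditions (8) and (7) imply
$$V\ge y:=b_j(\lceil(1-\eta)N\rceil),\qquad\Delta\le4V/\eta,\qquad|G_j(t-N)|\le S+5V/\eta.$$
The choice of $\eta$ gives $e^{-y^2/(2v^2)}\le CN^{-1-c}$. By Lemma 3, the expected cost for this pair $(j,N)$ is at most $C\sigma^2N^{-c}\log(2KN)$. Summing over $r$ gives $C\sigma^2\log2K$.

*Case (9).* Let $N$ be a power of two, and consider the pulls of $k$ with $N\le n_k<2N$. Divide time into cells of $N$ rounds. Each cell contains at most one such pull. For a given cell, take the base time $t_0$ to be $2N$ rounds before its start, and take window length $3N$.

Then $|Z_k|\le V:=2\max_{u\le3N}|D_k(u)|$, and $V$ satisfies the hypothesis of Lemma 3 with $v=2\sigma_k\sqrt{3N}$. Conditions (9) and (7) imply
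$$V\ge\eta b_k(N)/4,\qquad\Delta\le4V/\eta,\qquad|G_k(t_0)|\le S+5V/\eta.$$
By Lemma 3, the expected cost of the cell is at most $C\sigma^2N^{1-c}\log(2KN)$. Up to time $T$ only $N\le T$ occurs, and there are at most $2T/N$ cells. Summing over $N$ again gives $C\sigma^2\log2K$ per round.

*Case (10).* We first show that
$$b_k(n)\ge g\ge\sigma\quad\Longrightarrow\quad\frac{b_k(n)}n\le2\beta f_k(g),\qquad f_k(g):=\frac{\sigma_k^2\log(g/\sigma)+\sigma^2}{g}. \tag{11}$$
Write $b=b_k(n)$. Then $n\ge2$, so $n\le b^2/\sigma_k^2$ and $b/n=\beta\sigma_k^2(\log n)/b\le2\beta\sigma_k^2\log(eb/\sigma_k)/b$. The last expression decreases in $b\ge\sigma_k$, and $\sigma_k^2\log(e\sigma/\sigma_k)\le\sigma^2$. This proves (11).

Pulls with $\Delta\le2\sigma$ cost at most $2\sigma\,\mathbb P(0<G_k\le2\sigma)\le C\sigma^2$ per round, by Lemma 2(b). A pull with $\Delta>2$ has $b_k(n_k)\ge1$, so by (11) it costs at most $2b_k(n_k)\le Cn_k\sigma^2L$. The ages $n_k$ at the pulls of arm $k$ sum to at most $T$, so these pulls cost $C\sigma^2L$ per round.

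For the remaining pulls, let $g_i=\sigma(1+\eta)^i$ and $J_i=(g_i,g_{i+1}]$, for the $O(L)$ indices $i\ge1$ with $g_i\le2$. A pull with $\Delta\in J_i$ has
$$n_k\ge N_i:=\min\{n:b_k(n)\ge g_{i-1}\}.$$
A cell of $N_i$ rounds thus contains at most one such pull, and contains one only if $G_k$ visits $J_i$ during the cell.

If $G_k$ starts the cell outside $J_i$ and visits it, then by (7) it starts within $S+\max_u|D_k(u)|$ of an endpoint of $J_i$. Lemma 3 with $y=0$ therefore bounds the cost per round by
$$\frac{g_{i+1}}{N_i}\Big(\mathbb P(G_k\in J_i)+C\sigma\sqrt{N_i\log2K}\Big). \tag{12}$$
By (11), $1/N_i\le2\beta f_k(g_{i-1})/g_{i-1}$. Hence $g_{i+1}/\sqrt{N_i}\le C\sigma\sqrt L$, and $g_{i+1}/N_i\le2\beta(1+\eta)^4f_k(g)$ for all $g\in J_i$. The sum of (12) over $i$ is thus at most
$$2\beta'\,\mathbb E\big[f_k(G_k)\mathbf 1\{\sigma<G_k\le3\}\big]+C\sigma^2L^{3/2}\sqrt{\log2K}.$$

Condition on $M_k=x$. The function $f_k\mathbf 1_{(\sigma,3]}$ has total variation $O(\sigma)$, and $p_k(x-g)\le p_k(x)+g$ by (2). By Lemma 2(c), the conditional expectation is at most
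$$\int_\sigma^3f_k(g)\big(p_k(x)+g\big)\,dg+C\sigma^2\le\tfrac12p_k(x)\sigma_k^2L^2+C\sigma^2L.$$
Averaging over $M_k$, adding the three cases and summing over the arms proves (4). ∎

### C. Proof of Theorem 2

Fix a policy and a horizon $T$, and let $\mathrm{Reg}_T$ be the expected cumulative regret. Define the cost of pulling arm $k$ and the cost of missing it by
$$H_k=\mathbb E\sum_{t\le T}G_k(t)_+\mathbf 1\{I_t=k\},\qquad Q_k=\mathbb E\sum_{t\le T}(-G_k(t))_+\mathbf 1\{I_t\ne k\}.$$
At most one arm has a negative gap in any round, so
$$\sum_kH_k=\mathrm{Reg}_T,\qquad\sum_kQ_k\le\mathrm{Reg}_T. \tag{13}$$

We may assume $K\sigma L^3\le1$, since otherwise the right side of (5) is negative for small $\sigma$. Fix a small $\eta>0$. In this proof $C$ is absolute, and $o(1)$ refers to $\sigma\to0$ with $\eta$ and the law of $\xi$ fixed, uniformly in everything else. Arms with $\sigma_k<\eta\sigma$ contribute at most $2\eta^2K\sigma^2L^2$ to (5). We therefore fix an arm $k$ with $\sigma_k\ge\eta\sigma$.

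*Windows.* Let $h=1/(KL)$ and $\gamma=4/(1+6\eta)^2$. For $i\ge0$, define
$$g_i=\sigma L(1+\eta)^i,\qquad n_i=\Big\lceil\frac{g_i^2}{\gamma\sigma_k^2\log(g_i/\sigma)}\Big\rceil,\qquad z_i=\frac{g_i^2}{2\sigma_k^2n_i}.$$
Uniformly in $i$, we have $n_i\to\infty$, $\sigma^2n_i=o(g_i^2)$ and $z_i=(\gamma/4+o(1))\log n_i$.

Let $A'_t$ be the event that $|M_k(t)|\le\min\{B-h,\sqrt L\}$ and exactly one arm $j\ne k$ has $X_j(t)>M_k(t)-h$. Let
$$A_t=A_t'\cap\{\sigma L\le G_k(t)\le h/L\}.$$
On $A_t$, the *class* of $t$ is the index $i$ with $g_i\le G_k(t)<g_{i+1}$. We then write $(g,n,z)=(g_i,n_i,z_i)$. As $g\le h/L$, for small $\sigma$ the autoregressive drift of every arm $j$ satisfies
$$n(1-\alpha_j)|x|\le g^2(\sqrt L+1)\le\eta g/2\qquad\text{for }|x|\le\sqrt L+1. \tag{14}$$
Define the following subevents of $A_t$:

- $\mathcal M_t$: $|M_k(t+u)-M_k(t)|\le\eta g$ for all $u\le n$.
- $\mathcal S_t$: $|X_k(t+u)-X_k(t)|\le\eta g$ for all $u\le n$.
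- $\mathcal J_t$: $X_k(t+n)\ge M_k(t)+2\eta g$.
- $\mathcal N_t$: arm $k$ is not pulled in rounds $t,\dots,t+n$.

Both $\mathcal M_t$ and $\mathcal N_t$ belong to $\mathcal G_k(t)$. For $\mathcal N_t$, this is because all of the agent's observations are $\mathcal G_k(t)$-measurable until it next pulls arm $k$.

*Probability estimates.* We claim that on $A_t$, for small $\sigma$,
$$\mathbb P(\mathcal M_t\mid X_1(t),\dots,X_K(t))\ge1-\eta,\qquad\mathbb P(\mathcal S_t\mid\mathcal G_k(t))\ge1-\eta, \tag{15}$$
$$\mathbb P(\mathcal J_t\mid\mathcal G_k(t))\ge\frac2{\eta^3n}. \tag{16}$$

By (14) and Lemma 1(a), arm $k$ and the leader each move by more than $\eta g$ with probability at most $2e^{-\eta^2g^2/(8\sigma^2n)}=o(1)$. Every other arm $j$ has $\alpha_j^uX_j(t)\le M_k(t)-h+\eta g/2$ for $u\le n$. The probability that any of them exceeds $M_k(t)+\eta g$ in the window is thus at most $2Ke^{-h^2/(2\sigma^2n)}\le2Ke^{-L^2/2}=o(1)$. This proves (15).

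For (16), let $W(u)=\sigma_k\sum_{0\le u'<u}\xi_k(t+u')$, and suppose that $\max_{u\le n}|W(u)|\le3g$. Induction on $u$, using (14) and $6g\le h$, shows that $\Pi$ acts as the identity throughout the window and that
$$|X_k(t+u)-X_k(t)-W(u)|\le\eta g/2.$$
If also $W(n)\ge(1+4\eta)g$, then $\mathcal J_t$ occurs.

We use Cramér's theorem [13, Ch. VIII]. For i.i.d. variables with mean $0$, variance $1$ and a finite moment generating function, it states that $\mathbb P(\xi_1+\dots+\xi_n\ge x\sqrt n)/(1-\Phi(x))\to1$ uniformly for $0\le x\le n^{1/7}$. Together with the sub-Gaussian maximal inequality, it gives
$$\mathbb P(\mathcal J_t\mid\mathcal G_k(t))\ge(1-o(1))\Big(1-\Phi\big((1+4\eta)\sqrt{2z}\big)\Big)-2e^{-9z}\ge e^{-(1+5\eta)^2z}.$$
Since $(1+5\eta)^2\gamma/4<1$, the product of $n$ and the right side tends to infinity. This proves (16).

*Charging.* Give round $t$ the weight $\omega_t=g/(n+1)$ on $A_t$, and $\omega_t=0$ otherwise. Sums over $t$ below stop at $T-\bar n$, where $\bar n$ is the largest $n_i$ with $g_i\le h/L$.

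If $\mathcal M_t\cap\mathcal S_t$ occurs and $\mathcal N_t$ does not, charge $\omega_t$ to the first round $\tau\in[t,t+n]$ in which $k$ is pulled. Then
$$(1-2\eta)g\le G_k(\tau)\le(1+3\eta)g.$$
Among the rounds that charge a given $\tau$, the values of $g$ therefore differ by a factor of at most $1+C\eta$, and so do the values of $n+1$. The number of these rounds is at most the largest such $n+1$. The total charge to $\tau$ is thus at most $(1+C\eta)G_k(\tau)$. By (15),
$$(1-\eta)\sum_t\mathbb E[\omega_t\mathbf 1\{\mathcal M_t\setminus\mathcal N_t\}]\le(1+C\eta)H_k. \tag{17}$$

If $\mathcal M_t\cap\mathcal N_t\cap\mathcal J_t$ occurs, charge $\eta g$ to round $\tau=t+n$. In that round $I_\tau\ne k$ and $-G_k(\tau)\ge\eta g$. Each class charges $\tau$ at most once, so by a geometric sum the total charge is at most $(2/\eta)(-G_k(\tau))$. By (16),
$$\sum_t\mathbb E[\omega_t\mathbf 1\{\mathcal M_t\cap\mathcal N_t\}]\le\eta Q_k. \tag{18}$$

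Add (17) and (18), use (15), sum over the retained arms and apply (13). On $A_t$ we have $\omega_t\ge(4-C\eta)\sigma_k^2\log(G_k/\sigma)/G_k$. Letting $T\to\infty$, we obtain
$$R\ge(4-C\eta)\sum_{k:\,\sigma_k\ge\eta\sigma}\sigma_k^2\,\mathbb E\Big[\frac{\log(G_k/\sigma)}{G_k}\mathbf 1\{A_t\}\Big]. \tag{19}$$

*Evaluation.* Condition on the other arms, and suppose that $A'_t$ holds with $M_k=x$. For $0\le g\le h$ we have $x-g\in\mathcal X$, so $p_k(x-g)\ge p_k(x)-g$. By Lemma 2(c), the conditional expectation in (19) is at least
$$\int_{\sigma L}^{h/L}\frac{\log(g/\sigma)}g\big(p_k(x)-g\big)\,dg-C\ge\tfrac12p_k(x)\log^2\frac1{K\sigma}-CL\log L.$$

If $A'_t$ fails, then one of three events occurs:

- $|M_k|>\sqrt L$, in which case $p_k(M_k)\le1/(2\sqrt L)$ by (2).
- Some arm is within $h$ of $\pm B$.
- Some arm $j\ne k$ is within $h$ of $\max_{j'\ne j,k}X_{j'}$.

By Lemma 2(b), the last two have probability at most $CK(h+\sigma)=o(1)$. Hence $\mathbb E[p_k(M_k)\mathbf 1\{A_t'\}]\ge\rho_k-o(1)$. Substituting in (19) and choosing $\eta$ small in terms of $\varepsilon$ proves (5). ∎

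### D. Proof of Theorem 3

This proof does not use Assumption 2, so we rescale to $s=1$. Let $n=\lceil3\log K/(1-\alpha)\rceil$, so that $\alpha^n\le K^{-3}$ and $n\ge K\log K$. Define $q$ by $1-\Phi(q)=1/(20K)$. For an arm $k$, let
$$E_t=\Big\{-1\le X_k(t)\le0,\ \ M_k(t+n)\le q,\ \ \min_{u\le n}M_k(t+u)\ge1\Big\}\in\mathcal G_k(t).$$
When the constant $C$ in the statement is large enough,
$$\mathbb P(E_t)\ge0.34\big(1-\tfrac1{20}-(n+1)\Phi(1)^{K-1}\big)\ge\tfrac14.$$

As in Appendix C, $\mathcal G_k(t)$ determines whether arm $k$ is pulled in rounds $t,\dots,t+n$ and, if so, the first such round $\tau$. On $E_t$ there are two cases.

If arm $k$ is pulled, then
$$\mathbb E[G_k(\tau)\mid\mathcal G_k(t)]=M_k(\tau)-\alpha^{\tau-t}X_k(t)\ge1.$$

If it is not pulled, write $X_k(t+n)=\alpha^nX_k(t)+\sqrt{1-\alpha^{2n}}\,\zeta$, where $\zeta$ is standard normal and independent of $\mathcal G_k(t)$. Since $\mathbb E(\zeta-q)_+\ge c(1-\Phi(q))/q$ and $q\le C\sqrt{\log K}$,
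$$\mathbb E[(-G_k(t+n))_+\mid\mathcal G_k(t)]\ge\mathbb E(\zeta-q)_+-2K^{-3}\ge\frac c{K\sqrt{\log K}}\ge\frac cn.$$

Each pull lies in at most $n+1$ windows. Summing over $t\le T-n$ gives $(n+1)(H_k+Q_k)\ge c(T-n)$. By (13), $R\ge cK/n\ge cK(1-\alpha)/\log K$. ∎
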